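\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\AP}{\mathbf{A_P}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\tr}{\mathrm{Tr}}

\begin{document}

\title{The Minimal Number of Measurements for\\ Fusion Frame Structured Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion frame structured signal consists of one vector from each of $N$ known subspaces, and it is observed through $m$ linear combinations of these vectors. For every fusion frame with subspaces of dimension at most $k$, we show that the least $m$ which identifies all $s$-sparse signals lies between $\rho$ and $\lceil \rho+\frac12\log_2 k\rceil$. Here $\rho$ is the lower bound obtained by counting dimensions. This extends the Rado--Horn theorem from vectors to subspaces, and almost every Vandermonde matrix attains the upper bound. The additive term cannot be removed: for $\rho\ge2$ the largest possible excess has order $\min\{\log k,\sqrt{\rho\log k}\}$, up to a bounded term. For subspaces with coherence $\lambda$, it follows that $1+2s\lambda^2+\frac12\log_2k$ measurements suffice. When $k$ is unrestricted, the worst case is exactly $\lceil 2s/\lceil1/\lambda\rceil\rceil$, and the obstructions are optimal packings of subspaces.
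\end{abstract}

\section{Introduction}

One of the first facts of compressed sensing is that $2s$ linear measurements are necessary and sufficient to identify all $s$-sparse vectors of length $N\ge 2s$, and that $s+1$ suffice for a fixed one \cite[Section~2.2]{FR}. These numbers are the benchmark against which recovery algorithms are judged.

Fusion frames \cite{CK} are redundant families of subspaces $W_1,\dots,W_N\subset\R^d$. Boufounos, Kutyniok and Rauhut \cite{BKR} introduced a sparse recovery problem for them. The signal is a list of vectors $x_j\in W_j$, at most $s$ of which are nonzero, and a measurement is a linear combination $\sum_j a_{j}x_j$. The benchmark now depends on the position of the subspaces. It is $2s$ if they coincide and $1$ if they are mutually orthogonal. The basic question of the subject is what happens in between.

Earlier work gives sufficient conditions for mixed $\ell_1/\ell_2$ minimization. Let $k$ be the dimension of the subspaces, and let $\lambda$ be the cosine of the smallest angle between two of them. The condition in \cite{BKR} is $m\gtrsim s\log(N/s)$. Ayaz \cite{Ayaz} showed that a fixed signal is recovered from order $(1+\lambda s)\log(Nsk)$ measurements, and gave a refinement in terms of all pairwise angles. Ayaz, Dirksen and Rauhut \cite{ADR} recovered all sparse signals from order $(\log^2s+\lambda s)(k+\log N)$ measurements. They left open the gap between this and their necessary condition. For the best packed subspaces, counting dimensions only gives a lower bound of order $\lambda^2 s$.

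In this paper we determine the benchmark for every fusion frame, up to an additive $\frac12\log_2k$. It is governed by a density $\rho$, which records how heavily $2s$ of the subspaces can crowd into a common subspace. The leading constant is one, and the error does not depend on $N$, $d$ or $s$ (Theorem~\ref{main}). We also find the true order of the error for all $k$ and all $\rho\ge2$ (Theorems~\ref{gauss} and~\ref{sharp}). Finally, we show that each of the scalings $\lambda^2s$ and $\lambda s$ is correct in its own regime. The first holds as long as $\log k\lesssim\lambda^2s$ (Corollary~\ref{coh}). The second is the exact worst case over all dimensions, for any measurement matrix and any decoder (Theorem~\ref{exact}).

Our upper bounds concern exact identification, that is, $\ell_0$ minimization. We do not give an efficient decoder or bounds on noise amplification. Bounds independent of $N$ are impossible for $\ell_1/\ell_2$ minimization by \cite[Theorem~2.4]{ADR}.

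\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. From now on logarithms have base $2$, and $0\log0=0$. The spectral norm is $\|\cdot\|$. Block vectors are printed in boldface. For $t\in\R^N$, the Vandermonde matrix with nodes $t_j$ is $V_m(t)=(t_j^{i-1})_{i\in[m],j\in[N]}$. Dimensions are always taken over $\R$, also for spaces of polynomials.

\section{Background on Fusion Frames}

Let $W_1,\dots,W_N\subset\R^d$ be subspaces of dimension at most $k$, with orthogonal projections $P_j$. A finite family is a fusion frame for its span, so no frame condition is needed. Zero subspaces play no role and may be deleted, so we assume in the theorems that there are none. The family is \emph{tight} if $\sum_jP_j$ is a multiple of the identity. The signal space is
\[
\cH=\{\bx=(x_j)_{j=1}^N: x_j\in W_j\}.
\]
We put $\supp(\bx)=\{j:x_j\neq0\}$ and $\|\bx\|_0=|\supp(\bx)|$, and call $\bx$ \emph{$s$-sparse} if $\|\bx\|_0\le s$.

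\subsection{Sparse recovery problem}\label{problem}
A matrix $A=(a_{ij})\in\R^{m\times N}$ produces the measurements
\[
\by=\AP\bx=\Big(\sum_{j=1}^Na_{ij}x_j\Big)_{i=1}^m\in(\R^d)^m .
\]
We say that $A$ \emph{recovers} $\bx$ if $\bx$ is the only solution of
\[
(L0)\qquad \min_{\bz\in\cH}\|\bz\|_0\quad\text{s.t.}\quad \AP\bz=\by .
\]
The quantity we study is
\[
m_s=\min\{m:\text{ some }A\in\R^{m\times N}\text{ recovers every $s$-sparse }\bx\in\cH\}.
\]

Say that $A$ \emph{separates} $T\subset[N]$ if $\AP\bx\ne0$ for all nonzero $\bx\in\cH$ supported in $T$. Then $A$ recovers all $s$-sparse signals if and only if it separates all sets of size at most $2s$. Otherwise two $s$-sparse signals have the same measurements, and every decoder fails on one of them.

Separation means that some maximal minor of a matrix depending linearly on $A$ is nonzero. Hence, if one $m\times N$ matrix separates $T$, then almost all do. The same holds within the class of Vandermonde matrices. In particular the sets $T$ can be treated one at a time.

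\subsection{Density and incoherence}
For nonempty $T\subset[N]$ define the \emph{density}
\begin{equation}\label{density}
\rho(T)=\max_{0\ne V\subset\R^d}\frac{\sum_{j\in T}\dim(W_j\cap V)}{\dim V},
\qquad\qquad \rho_s=\max_{|T|\le s}\rho(T),
\end{equation}
where $V$ ranges over linear subspaces. The map $\AP$ sends $\bigoplus_{j\in T}(W_j\cap V)$ into $V^m$. Therefore
\begin{equation}\label{necessary}
A\text{ separates }T\quad\Longrightarrow\quad m\ge\rho(T).
\end{equation}
Following \cite{Ayaz}, we measure incoherence by
\[
\lambda=\max_{i\ne j}\|P_iP_j\|
\qquad\text{and}\qquad
\|\Lambda^T\|_{2,\infty}^2=\max_{i\in T}\sum_{j\in T\setminus\{i\}}\|P_iP_j\|^2 .
\]

\subsection{Relation with other problems}
For $k=1$ the converse of \eqref{necessary} follows from the Rado--Horn theorem \cite{Horn,Rado}. It says that lines of density at most $m$ can be split into $m$ independent sets, and one can then measure each set separately. This approach breaks down for subspaces. Index the coordinates by the pairs in $[n]$, and let $W_j$ be spanned by the coordinates containing $j$. The density is $2$, but any two subspaces intersect, so a partition needs $n=k+1$ classes.

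The condition $m\ge\rho(T)$ says that the linear system has no shrunk subspace. It would thus be sufficient if the $a_{ij}$ were noncommuting variables \cite{FoRe}; see \cite{CB} for a related asymptotic statement about quiver representations. Our results quantify the price of using scalars.

In coding theory, $(W_j)_{j\in T}$ is a local profile of locality $d$, and failure of separation is essentially containment of this profile in the code $\ker A$. Levi, Mosheiff and Shagrithaya \cite{LMS} proved thresholds of the type \eqref{density} for random linear and Reed--Solomon codes over finite fields, and \cite{BCDZ} extends them to subspace design codes. These are the closest results that we know. They are designed for small $d$: the error bound in \cite[Theorem~3.1]{LMS} requires a surplus of more than $d^2$ rows. Over $\R$ we need a surplus of only $\frac12\log k$, and $k\le d$.

\section{Recovery with Vandermonde and Gaussian matrices}

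Our main result is that the dimension count \eqref{necessary} is nearly sufficient.

\begin{theorem}\label{main}
Let $W_1,\dots,W_N\subset\R^d$ have dimension at most $k$, and assume that
\begin{equation}\label{maincond}
m\ \ge\ \rho_{2s}+\tfrac12\log k .
\end{equation}
Then for almost every $t\in\R^N$ the matrix $V_m(t)$ recovers every $s$-sparse $\bx\in\cH$. If $m<\rho_{2s}$, no matrix does. Consequently
\[
\rho_{2s}\ \le\ m_s\ \le\ \big\lceil\rho_{2s}+\tfrac12\log k\big\rceil .
\]
\end{theorem}

For $k=1$ this gives $m_s=\lceil\rho_{2s}\rceil$. For $k\le4$ it determines $m_s$ to within one measurement.

\paragraph{Gaussian case.}
Unstructured matrices do better when $k$ is very large. Put
\[
F_k(r)=r+\min\Big\{\tfrac12\log k,\ 6\sqrt{r\log k}\Big\}.
\]

\begin{theorem}\label{gauss}
Let $W_1,\dots,W_N$ be as above, and let $A\in\R^{m\times N}$ have independent standard Gaussian entries.
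\begin{itemize}
\item[(a)] If $m\ge F_k(\rho_{2s})$, then almost surely $A$ recovers every $s$-sparse signal.
\item[(b)] Let $\bx\in\cH$ be a fixed nonzero $s$-sparse signal. If $m\ge F_k(\rho_{s+1})$, then almost surely $A$ recovers $\bx$. If $m<\rho(\supp(\bx))$, no matrix does.
\end{itemize}
\end{theorem}

Both proofs start by turning a failure of separation into a space of polynomial vectors with small projections. We then eliminate the variables, one subspace at a time, by passing to lowest order coefficients. This splits the space into pieces, and the loss in each step is bounded by the entropy of the splitting.

\subsection{Recovery lemma}
Fix $p\ge1$. We treat two models at once. In both, $\xi_1,\xi_2,\dots$ are disjoint groups of variables, $R_n=\R[\xi_1,\dots,\xi_n]$ with $R_0=\R$, and
\[
b_j=(\xi_j^{\beta_1},\dots,\xi_j^{\beta_p})
\]
is a vector of monomials.
\begin{itemize}
\item[(V)] Each $\xi_j$ is a single variable and $\beta_i=i-1$, so $b_j=(1,\xi_j,\dots,\xi_j^{p-1})$.
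\item[(G)] Each $\xi_j$ consists of $p$ variables and $\beta_i=e_i\in\Z^p$, so $b_j=\xi_j$.
\end{itemize}
For $u\in R_n^p$ and $j\le n$ let $\pi_ju=\sum_i\xi_j^{\beta_i}u_i$. For a finite-dimensional real subspace $Z\subset R_n^p$ put
\[
K(Z)=\sum_{j=1}^n\dim\pi_jZ .
\]
We call $Z$ \emph{$k$-bounded} if $\dim\pi_jZ\le k$ for all $j\le n$.

Let $n>m$ and $p=n-m$. A family $W_1,\dots,W_n$ \emph{defeats} model (G) if no $m\times n$ matrix separates $[n]$. It defeats model (V) if no $V_m(t)$ does.

\begin{lemma}\label{dual}
In either model, the following are equivalent.
\begin{itemize}
\item[(i)] Some family of $n$ subspaces of dimension at most $k$ with $\rho([n])\le r$ defeats the model.
\item[(ii)] There is a nonzero $k$-bounded space $Z\subset R_n^p$ with $K(Z)\le r\dim Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ have rank $m$. Let the columns of $B\in\R^{n\times p}$ be a basis of $\ker A$, and let $b_j$ for the moment denote the rows of $B$. The solutions in $(\R^d)^n$ of $\sum_ja_{ij}x_j=0$, $i\in[m]$, are $x_j=Ub_j$, with a unique $d\times p$ matrix $U$. So $A$ fails to separate $[n]$ exactly when the system
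\begin{equation}\label{system}
(I-P_j)Ub_j=0,\qquad j\in[n],
\end{equation}
has a solution $U\ne0$. Rescaling the $b_j$ does not affect this.

In model (G), every $B$ of rank $p$ occurs. For $A=V_m(t)$ with distinct nodes we can take the rows $w_j(1,t_j,\dots,t_j^{p-1})$ with $w_j=\prod_{l\ne j}(t_j-t_l)^{-1}$, because $\sum_jw_jt_j^e=0$ for $0\le e\le n-2$. Failure of separation is a closed condition. Hence a family defeats the model if and only if the maximal minors of \eqref{system}, with the monomial vectors $b_j$, vanish identically. After clearing denominators, this means that \eqref{system} has a nonzero solution $U\in R_n^{d\times p}$.

Assume (i), and take such a $U$. Put $Z=\{U^{\top}z:z\in\R^d\}$, and define $V$ by $V^\perp=\{z:U^\top z=0\}$. Then $\dim Z=\dim V>0$. The polynomial $\pi_j(U^\top z)=z^\top Ub_j$ vanishes for $z\in V^\perp+W_j^\perp=(V\cap W_j)^\perp$. Thus $\dim\pi_jZ\le\dim(V\cap W_j)$, which gives (ii).

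Assume (ii). Passing to a subspace, we may assume that $Z$ minimizes $K(Y)/\dim Y$ among its nonzero subspaces $Y$. Let $d=\dim Z$, let the rows of $U$ be a basis of $Z$, and put
\[
W_j=\{z\in\R^d:z^\top Ub_j=0\}^\perp .
\]
Then $U$ solves \eqref{system}, and $\dim W_j=\dim\pi_jZ\le k$. Given $V\subset\R^d$, the space $Y=U^\top V^\perp$ satisfies
$\dim\pi_jY=\dim P_jV^\perp=\dim W_j-\dim(W_j\cap V)$. Therefore
\[
\sum_j\dim(W_j\cap V)=K(Z)-K(Y)\le\frac{K(Z)}{\dim Z}\,(\dim Z-\dim Y)\le r\dim V. \qedhere
\]
\end{proof}

\subsection{Auxiliary results}
In this subsection $p$ is fixed and $n\ge0$ is arbitrary, so that we can induct on $n$. The \emph{level} $\ell(u)\in[p]$ of a nonzero $u\in R_n^p$ is the position of its first nonzero entry. For a finite-dimensional $Z\subset R_n^p$ define
\[
Z^{\ge i}=\{u\in Z:u_1=\dots=u_{i-1}=0\},\qquad c_i(Z)=\dim Z^{\ge i}-\dim Z^{\ge i+1},
\]
and
\[
E(Z)=\sum_{i=1}^p(n-p+i)\,c_i(Z).
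\]
Since $\sum_ic_i(Z)=\dim Z$, we have
\begin{equation}\label{ends}
E(Z)\ge(n-p+1)\dim Z,\qquad\text{and}\qquad E(Z)\le0\ \text{ if }n=0 .
\end{equation}
We will bound $E(Z)$ from above in terms of $K(Z)$.

Let $n\ge1$. Fix a translation invariant total order $\prec$ on the exponents of $\xi_n$ with $\beta_1\prec\dots\prec\beta_p$; a lexicographic order will do. Expand $u=\sum_\alpha\xi_n^\alpha u^{(\alpha)}$ with $u^{(\alpha)}\in R_{n-1}^p$. For $u\neq 0$ let $v(u)$ be the least $\alpha$ with $u^{(\alpha)}\ne0$, and put $\bar u=u^{(v(u))}$. Note that $\ell(\bar u)\ge\ell(u)$. The \emph{pieces} of $Z$ are the spaces
\[
Z_\alpha=\{u^{(\alpha)}:u\in Z,\ u^{(\alpha')}=0\text{ for all }\alpha'\prec\alpha\}\subset R_{n-1}^p .
\]
For a piece, $K$ and $E$ are computed with $n-1$ in place of $n$. We write
\[
D=\dim Z,\qquad D_\alpha=\dim Z_\alpha,\qquad \kappa=\dim\pi_nZ .
\]
The pieces are the successive quotients of a filtration of $Z$, so $\sum_\alpha D_\alpha=D$. For $j<n$ the map $\pi_j$ acts on each coefficient separately. Hence $\pi_jZ_\alpha$ lies in the corresponding piece of $\pi_jZ$, and $\sum_\alpha\dim\pi_jZ_\alpha\le\dim\pi_jZ$. So the pieces of a $k$-bounded space are $k$-bounded, and
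\begin{equation}\label{Kstep}
K(Z)\ge\kappa+\sum_\alpha K(Z_\alpha).
\end{equation}

Besides the chain $(Z^{\ge i})_i$, consider the chain of subspaces
\[
Z[\alpha,i]=\{u\in Z:\ u^{(\alpha')}=0\text{ for }\alpha'\prec\alpha,\ \ u^{(\alpha)}_{i'}=0\text{ for }i'<i\},\qquad i\in[p+1].
\]
Any two chains in a finite-dimensional space have a common adapted basis. So we can fix a basis $\cB$ of $Z$ such that each member of either chain is spanned by a subset of $\cB$. Call $u\in\cB$ \emph{stalled} if $\ell(\bar u)=\ell(u)$. Let $\tau(\alpha,i)$ count the stalled $u\in\cB$ with $v(u)=\alpha$ and $\ell(u)=i$, and let $\tau=\sum_{\alpha,i}\tau(\alpha,i)$. Let $J$ count the $u\in\cB$ with $\ell(\bar u)\ge\ell(u)+2$.

The next lemma shows that only stalled vectors can make $E$ drop, and that they are visible in $\pi_nZ$.

\begin{lemma}\label{step}
With this notation,
\begin{align}
&c_i(Z)=\#\{u\in\cB:\ell(u)=i\},\qquad c_i(Z_\alpha)=\#\{u\in\cB:v(u)=\alpha,\ \ell(\bar u)=i\},\label{counts}\\
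&E(Z)-\sum_\alpha E(Z_\alpha)\le\tau-J,\label{Estep}\\
&\sum_\gamma\ \max_{i\in[p]}\tau(\gamma-\beta_i,i)\le\kappa.\label{visible}
\end{align}
In particular, $\sum_i\tau(\alpha,i)\le\min\{D_\alpha,\kappa\}$ for each $\alpha$, and $\sum_\alpha\tau(\alpha,i)\le\kappa$ for each $i$.
\end{lemma}

\begin{proof}
The formula for $c_i(Z)$ holds because $\cB$ is adapted to the first chain. On $Z[\alpha,i]$, the map $u\mapsto u_i^{(\alpha)}$ has kernel $Z[\alpha,i+1]$. Its image is the space of $i$-th entries of $(Z_\alpha)^{\ge i}$, which has dimension $c_i(Z_\alpha)$. The basis vectors in $Z[\alpha,i]\setminus Z[\alpha,i+1]$ are those with $v(u)=\alpha$ and $\ell(\bar u)=i$. Their entries $\bar u_i$ therefore form a basis of this image, which proves \eqref{counts}. It follows that
\[
E(Z)-\sum_\alpha E(Z_\alpha)=\sum_{u\in\cB}\big(1+\ell(u)-\ell(\bar u)\big)\le\tau-J .
\]

Now let $u$ be counted by $\tau(\alpha,i)$. Then
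\[
\pi_nu=\sum_{i'\ge i}\ \sum_{\alpha'\succeq\alpha}\xi_n^{\alpha'+\beta_{i'}}u^{(\alpha')}_{i'}
=\xi_n^{\alpha+\beta_i}\,\bar u_i+\text{terms with larger exponents}.
\]
For each $\gamma$ choose one pair $(\alpha,i)$ with $\alpha+\beta_i=\gamma$, and take all $u$ counted by $\tau(\alpha,i)$. For equal $\gamma$, the lowest coefficients $\bar u_i$ are linearly independent. For different $\gamma$, the lowest exponents differ. So all the chosen $\pi_nu$ are linearly independent, which gives \eqref{visible}. The last assertions follow because $\alpha+\beta_i$ is injective in each of $\alpha$ and $i$.
\end{proof}

\begin{lemma}\label{entropy}
In either model, every $k$-bounded $Z\subset R_n^p$ satisfies $E(Z)\le K(Z)+g_k(\dim Z)$, where
\[
g_k(x)=\tfrac12x\log\min\{x,k\}+(x-k)_+ .
\]
\end{lemma}

\begin{proof}
For $n=0$ use \eqref{ends}. Let $n\ge1$, and let $Z_{\alpha^*}$ be a piece of largest dimension. By Lemma~\ref{step} and $\kappa\le k$,
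\[
\tau\le\kappa+\sum_{\alpha\ne\alpha^*}\min\{D_\alpha,k\}\le\kappa+g_k(D)-\sum_\alpha g_k(D_\alpha).
\]
For the second inequality, add the numbers $D_\alpha$ to $D_{\alpha^*}$ one at a time and apply Lemma~\ref{glemma} of the Appendix. Now \eqref{Estep}, the induction hypothesis and \eqref{Kstep} give
\[
E(Z)\le\tau+\sum_\alpha\big(K(Z_\alpha)+g_k(D_\alpha)\big)\le K(Z)+g_k(D).\qedhere
\]
\end{proof}

In model (G) the exponents $\beta_i$ point in independent directions. Many coincidences $\alpha+\beta_i=\alpha'+\beta_{i'}$ then force exponentially many pieces. This yields a second estimate.

\begin{lemma}\label{entropyG}
In model (G), every $k$-bounded $Z\subset R_n^p$ satisfies, for all $0<\eta\le1$,
\[
E(Z)\le\frac3\eta K(Z)+(3+2\eta\log k)\dim Z .
\]
\end{lemma}

\begin{proof}
Put $\Phi(Z)=\sum_i(c_i(Z)-\eta D)_+$, so that $0\le\Phi(Z)\le D$. We first prove by induction on $n$ that
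\begin{equation}\label{first}
E(Z)+\Phi(Z)\le\frac3\eta K(Z)+D+2\eta D\log D .
\end{equation}
For $n=0$ this follows from \eqref{ends}. Let $n\ge1$, and let $\sigma(\alpha,i)$ count the $u\in\cB$ with $v(u)=\alpha$, $\ell(u)=i$ and $\ell(\bar u)=i+1$. By \eqref{counts} we have $c_i(Z_\alpha)\ge\tau(\alpha,i)+\sigma(\alpha,i-1)$, where $\sigma(\alpha,0)=\sigma(\alpha,p)=0$. Since $(a+b-c)_+\ge(a-c)_++(b-c)_+$ for $a,b,c\ge0$,
\begin{equation}\label{twosums}
\sum_\alpha\Phi(Z_\alpha)\ge\sum_{\alpha,i}\big(\tau(\alpha,i)-\eta D_\alpha\big)_++\sum_{\alpha,i}\big(\sigma(\alpha,i)-\eta D_\alpha\big)_+ .
\end{equation}
Let $H=D\log D-\sum_\alpha D_\alpha\log D_\alpha$. By \eqref{visible} and Lemma~\ref{weighted} of the Appendix, the first sum on the right equals
\[
\tau-\sum_{\alpha,i}\min\{\tau(\alpha,i),\eta D_\alpha\}\ \ge\ \tau-\frac{2\kappa}\eta-2\eta H .
\]
For the second sum let $I=\{i:c_i(Z)>\eta D\}$, a set with at most $1/\eta$ elements. Each basis vector is counted by exactly one of $\tau$, $\sigma$ and $J$. By Lemma~\ref{step}, each level has at most $\kappa$ stalled vectors. So the second sum is at least
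\[
\sum_{i\in I}\Big(\sum_\alpha\sigma(\alpha,i)-\eta D\Big)\ \ge\ \Phi(Z)-J-\frac\kappa\eta .
\]
Inserting both bounds into \eqref{twosums} and using \eqref{Estep}, we obtain
\[
E(Z)+\Phi(Z)\le\sum_\alpha\big(E(Z_\alpha)+\Phi(Z_\alpha)\big)+\frac{3\kappa}\eta+2\eta H .
\]
Together with the induction hypothesis and \eqref{Kstep}, this proves \eqref{first}.

It remains to replace $\log D$ by $\log k$. Let $f(x)=0$ for $x\le k$ and $f(x)=2x-k$ for $x>k$. The lemma follows from
\begin{equation}\label{second}
E(Z)\le\frac3\eta K(Z)+(1+2\eta\log k)D+f(D),
\end{equation}
which we also prove by induction on $n$. It holds for $n=0$ by \eqref{ends}, and for $D\le k$ by \eqref{first}. In the remaining case, by \eqref{Kstep} and \eqref{Estep}, it suffices to show that
\[
\tau\le\kappa+f(D)-\sum_\alpha f(D_\alpha).
\]
Suppose that $a$ pieces have dimension greater than $k$, and that the others have total dimension $D'$. The right side equals $\kappa+2D'+(a-1)k$. If $a\ge1$, Lemma~\ref{step} gives $\tau\le D'+a\kappa\le\kappa+D'+(a-1)k$. If $a=0$, then $\tau\le D\le2D-k=2D'-k$. This proves \eqref{second}.
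\end{proof}

\subsection{Proof of Theorem~\ref{main}}
The lower bound is \eqref{necessary}. Assume \eqref{maincond}. By Section~\ref{problem}, it suffices to find a separating Vandermonde matrix for each set $T$ of size $n\le2s$. If $n\le m$, any distinct nodes will do.

Let $n>m$, and suppose that there is no such matrix. Lemma~\ref{dual} provides a nonzero $k$-bounded $Z\subset R_n^{n-m}$ with $K(Z)\le\rho_{2s}D$. By \eqref{ends} and Lemma~\ref{entropy},
\[
(m+1)D\le E(Z)\le K(Z)+g_k(D)<\big(\rho_{2s}+\tfrac12\log k+1\big)D .
\]
This contradicts \eqref{maincond}.\qed

\begin{remark}
The proof works over any field, with annihilators in place of orthogonal complements and with indeterminates as nodes. Over $\mathbb C$, almost all nodes on the unit circle are admissible, so the measurements can be $m$ consecutive Fourier coefficients. Passing to lowest coefficients while tracking orders of vanishing is a classical device, as in the theory of limit linear series \cite{EH}. Specializing the nodes one at a time also appears in the proofs of the GM-MDS theorem \cite{Lovett,YH}.
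\end{remark}

\subsection{Proof of Theorem~\ref{gauss}}
We claim that $A$ almost surely separates $T$ whenever $\rho(T)\le r$ and $m\ge F_k(r)$. Note that $r\ge1$. If $m\ge r+\frac12\log k$, the claim follows from the previous proof and Section~\ref{problem}. Otherwise $m\ge r+6\sqrt{r\log k}$ and $\log k>r$.

If the claim fails in this case, then $|T|>m$ and $(W_j)_{j\in T}$ defeats model (G). We apply Lemma~\ref{dual}, then \eqref{ends} and Lemma~\ref{entropyG} with $\eta=\sqrt{r/\log k}$. This gives
\[
m\le2+5\sqrt{r\log k}<r+6\sqrt{r\log k},
\]
a contradiction. The claim follows, and with it part (a).

For (b) let $S=\supp(\bx)$. Almost surely $A$ separates all sets of size at most $s+1$. A competing signal with the same measurements must then have a support $T$ with $|T|\le s$ and $S\not\subset T$. Fix such a $T$ and some $j\in S\setminus T$. Let $\mathcal R$ be the space of measurements of the signals supported in $T$. It does not depend on the $j$-th column of $A$. For almost all values of the other columns, some choice of the $j$-th column separates $T\cup\{j\}$. Hence the linear map
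\[
(a_{ij})_{i=1}^m\ \longmapsto\ (a_{ij}x_j)_{i=1}^m\bmod\mathcal R
\]
is nonzero. The event $\AP\bx\in\mathcal R$ prescribes its value, and so has probability zero. There are finitely many $T$, so $A$ almost surely recovers $\bx$.

If $m<\rho(S)$, then by \eqref{necessary} there is a nonzero $\bz\in\cH$ supported in $S$ with $\AP\bz=0$. The signal $\bx+\bz$ shows that $\bx$ is not recovered.\qed

\subsection{A special case: incoherent subspaces}

\begin{corollary}\label{coh}
We have $\rho(T)\le1+\|\Lambda^T\|_{2,\infty}^2$ and $\rho(T)\le\|\sum_{j\in T}P_j\|$. In particular, almost every matrix and almost every Vandermonde matrix recovers all $s$-sparse signals if
\[
m\ \ge\ 1+(2s-1)\lambda^2+\tfrac12\log k .
\]
\end{corollary}

\begin{proof}
Fix $V$. Let $Q_j$ be the orthogonal projection onto $W_j\cap V$, and let $Q=\sum_{j\in T}Q_j$. Then $Q$ has rank at most $\dim V$, and its trace is the numerator in \eqref{density}. The second bound follows from $0\preceq Q\preceq\sum_{j\in T}P_j$. For the first, use $\tr(Q_iQ_j)\le\|P_iP_j\|^2\,\tr Q_i$ to get
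\[
(\tr Q)^2\le\dim V\cdot\tr(Q^2)\le\dim V\cdot\big(1+\|\Lambda^T\|_{2,\infty}^2\big)\tr Q .\qedhere
\]
\end{proof}

A family is \emph{equi-isoclinic} if $P_iP_jP_i=\lambda^2P_i$ for all $i\ne j$. Equi-isoclinic tight fusion frames have the least possible $\lambda$ for their parameters $(d,k,N)$, and they satisfy $\lambda^2\le k/d$; see \cite{FIJM}. For these and for $2s\le N$ we obtain
\[
\frac{2sk}d\ \le\ m_s\ \le\ \frac{2sk}d+\tfrac12\log k+2 .
\]

\section{Optimality of the Bounds}

\subsection{Dependence on the dimension}
Let $M(r,k)$ be the largest value of $m_s$ over all $s$ and all fusion frames with $\dim W_j\le k$ and $\rho_{2s}\le r$.

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(a)] Let $r\ge2$, $k\ge1$ and $\Delta=\min\{\log k,\sqrt{r\log k}\}$. Then
\[
r+\frac{\Delta}{400}-11\ \le\ M(r,k)\ \le\ r+6\Delta+1 .
\]
If moreover $r\ge\frac34\log k$, then $M(r,k)\ge r+\frac14\log k-3$.
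\item[(b)] For Vandermonde matrices the constant $\frac12$ in \eqref{maincond} is optimal. For arbitrarily large $k$ there are subspaces of dimension at most $k$, and integers $s$ and
\[
m\ge\rho_{2s}+\tfrac12\log k-2\sqrt{\log k},
\]
such that no $V_m(t)$ recovers all $s$-sparse signals.
\end{itemize}
\end{theorem}

The construction uses spaces of polynomials that grow little when multiplied by the variables. This is the mechanism of interference alignment \cite{CJ}.

\begin{proof}
The upper bound is Theorem~\ref{gauss}. For the lower bounds, let $q\ge1$ and $0\le h\le n$. Let $Y$ be the space of polynomials in $\xi_1,\dots,\xi_h$ that have degree at most $q$ in each $\xi_j$ in model (V), or are homogeneous of degree $q$ in each $\xi_j$ in model (G). Then $\dim Y=\omega^h$, where $\omega=q+1$ in model (V) and $\omega=\binom{p+q-1}{q}$ in model (G).

Take $Z=Y^p\subset R_n^p$. For $j\le h$, the map $\pi_j$ raises the degree in $\xi_j$ to at most $q+p-1$ in model (V), and to $q+1$ in model (G). In both cases $\dim\pi_jZ=\frac{p+q}{q+1}\dim Y$. For $j>h$ we use $\dim\pi_jZ\le\dim Z$. If $n>p$, Lemma~\ref{dual} gives a family that defeats the model with
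\begin{equation}\label{example}
m=n-p,\qquad \dim W_j\le p\,\omega^h,\qquad \rho([n])\le n-h+h\,\frac{p+q}{p(q+1)} .
\end{equation}
We take $s=\lceil n/2\rceil$, so that $\rho_{2s}=\rho([n])$.

For (b), use model (V) with $q=1$, $h=n=p^2$ and $k=p\,2^{p^2}$. Then $m=p^2-p$, and
\[
\rho_{2s}+\tfrac12\log k\le p^2+\tfrac12(p+\log p)\le m+2p\le m+2\sqrt{\log k}.
\]

For (a), use model (G). If the last two bounds in \eqref{example} are at most $k$ and $r$, then $M(r,k)\ge n-p+1$. This is trivially true also when $n\le p$. Copies of one line show that $M(r,k)\ge\lfloor r\rfloor$, so we may assume $\Delta\ge100$ in the first claim and $k\ge2$ in the second. For the first claim choose
\[
h=\Big\lfloor\frac\Delta{100}\Big\rfloor,\qquad p=\max\Big\{10,\Big\lceil\frac{5h}{4r}\Big\rceil\Big\},\qquad q=4p-1,\qquad n=h+\Big\lfloor r-\frac{5h}{4p}\Big\rfloor .
\]
The density is at most $n-h+\frac{5h}{4p}\le r$. Since $p\le10+\frac{5h}{4r}$ and $\omega\le2^{5p}$, we have
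\[
\log(p\,\omega^h)\le6ph\le60h+8h^2/r\le\log k .
\]
Using $p\ge10$ and $r\ge2$, we conclude that
\[
M(r,k)\ge r+h-\frac{5h}{4p}-p\ge r+h-\frac h8-10-\frac{5h}8\ge r+\frac\Delta{400}-11 .
\]
For the second claim take $p=2$, $q=1$, $h=\lfloor\log k\rfloor-1$ and $n=\lfloor r+h/4\rfloor\ge h$. The dimensions are at most $2^{h+1}\le k$, and the density is at most $n-h/4\le r$. Hence $M(r,k)\ge n-1\ge r+\frac14\log k-3$.
\end{proof}

\begin{remark}
The two ensembles really differ. In model (V) take $q=p-1$ and $h=n=2p$. By \eqref{example} we get a family with density at most $4$ and $\log k\le(2p+1)\log p$ for which Vandermonde matrices need more than $p$ rows. By Theorem~\ref{gauss}, Gaussian matrices need only $O(\sqrt{p\log p})$. For arbitrary matrices, the best constant in front of $\log k$ lies between $\frac14$ and $\frac12$, and we do not know its value.
\end{remark}

\subsection{Dependence on the incoherence}
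The bounds of \cite{Ayaz,ADR} grow like $\lambda s$, whereas Corollary~\ref{coh} has $\lambda^2s$. If the dimension is not restricted, then $\lambda s$ is the truth.

\begin{theorem}\label{exact}
\begin{itemize}
\item[(a)] For all integers $q,m\ge1$ there is an equi-isoclinic tight fusion frame of $n=qm+1$ subspaces, with $\lambda=1/q$ and $\rho([n])=1+m/q$, such that no $m\times n$ matrix separates $[n]$.
\item[(b)] Let $0<\lambda_0\le1$ and $N\ge2s$. Over all fusion frames of $N$ subspaces with $\lambda\le\lambda_0$, in all dimensions,
\[
\max m_s=\left\lceil\frac{2s}{\lceil1/\lambda_0\rceil}\right\rceil .
\]
\end{itemize}
\end{theorem}

Thus a tight fusion frame with redundancy arbitrarily close to $1$ can require arbitrarily many measurements. For $q=m$ we have $\lambda^2n\le2$, and yet more than $\sqrt{n-1}$ measurements are needed. The case $q=m=2$ consists of five planes in $\R^5$ with density $2$ that need three measurements. So the upper bound of Theorem~\ref{main} is attained for $k=2$.

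The subspaces in (a) come from the construction of Fickus, Iverson, Jasper and Mixon \cite{FIJM}. We recall why they are equi-isoclinic and tight, and then show that they defeat every matrix. We use Young's orthogonal form and the following part of Schur--Weyl duality \cite{CST}: the irreducible representation $S^\nu$ of the symmetric group $S_n$ occurs in $(\R^m)^{\otimes n}$ if and only if the partition $\nu$ has at most $m$ rows.

\begin{proof}
(a) Let $\nu=(q,\dots,q,1)$ have $m$ rows of length $q$ followed by a single box. Identify $\R^d$ with $S^\nu$, with its orthonormal basis $(e_\Theta)$ indexed by standard tableaux. Let $W_n$ be spanned by the $e_\Theta$ for which $n$ lies in the last row. It is invariant under $S_{n-1}$ and isomorphic to $S^{(q,\dots,q)}$. Let $g_j$ be the transposition $(j\ n)$, with $g_n$ the identity, and put $W_j=g_jW_n$. Then $gW_j=W_{g(j)}$ for all $g\in S_n$.

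If $e_\Theta\in W_n$, then $n-1$ lies in the corner of the rectangle, at axial distance $q$ from $n$. Young's orthogonal form gives
\[
g_{n-1}e_\Theta=-q^{-1}e_\Theta+\sqrt{1-q^{-2}}\;e_{\Theta'},
\]
where $\Theta'$ has $n-1$ and $n$ exchanged. The last term is orthogonal to $W_n$, and it is absent if $q=1$. So $P_ng_{n-1}P_n=-q^{-1}P_n$, and $P_nP_{n-1}P_n=q^{-2}P_n$. By symmetry the family is equi-isoclinic with $\lambda=1/q$.

The symmetric operator $\sum_jP_j$ commutes with $S_n$, so it is a multiple of the identity. Compressing it to $W_n$ shows that the multiple is $1+(n-1)/q^2=1+m/q$. This number is also the density, by Corollary~\ref{coh} and the choice $V=\R^d$ in \eqref{density}.

Since the rectangle has $m$ rows, there is a nonzero $S_{n-1}$-equivariant map $\varphi:(\R^m)^{\otimes(n-1)}\to W_n$. Write $a_1,\dots,a_n$ for the columns of a matrix $A$. For $i\in[m]$ define the linear map
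\[
\psi_i:(\R^m)^{\otimes n}\to S^\nu,\qquad \psi_i(a_1\otimes\dots\otimes a_n)=a_{in}\,\varphi(a_1\otimes\dots\otimes a_{n-1}).
\]
It is $S_{n-1}$-equivariant, so $\sum_jg_j\psi_ig_j^{-1}$ is $S_n$-equivariant. Since $\nu$ has $m+1$ rows, this sum is zero. Evaluating it at $a_1\otimes\dots\otimes a_n$ gives $\sum_ja_{ij}x_j=0$ for all $i$, where
\[
x_j=g_j\,\varphi\big(a_{g_j(1)}\otimes\dots\otimes a_{g_j(n-1)}\big)\in W_j .
\]
For almost every $A$ we have $x_n\ne0$. So almost no matrix separates $[n]$, and by Section~\ref{problem} none does.

(b) Let $q=\lceil1/\lambda_0\rceil$, so that $(q-1)\lambda_0<1$. Any $q$ of the subspaces are independent. Indeed, in a relation $\sum_jx_j=0$ the longest vector $x_l$ satisfies $\|x_l\|_2^2\le(q-1)\lambda_0\|x_l\|_2^2$. Split a set $T$ of size at most $2s$ into $\lceil2s/q\rceil$ classes of size at most $q$. The indicator vectors of the classes are the rows of a matrix that separates $T$. By Section~\ref{problem}, $m_s\le\lceil2s/q\rceil$.

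Conversely, let $m=\lceil2s/q\rceil-1$, which we may assume to be positive. Then $qm+1\le2s$. Take the family from (a) and add $N-qm-1$ subspaces in new, mutually orthogonal directions. The resulting fusion frame has $\lambda=1/q\le\lambda_0$ and $m_s>m$.
\end{proof}

\section{Appendix}

We prove the elementary inequalities used in Section 3.

\begin{lemma}\label{glemma}
For $a\ge b\ge0$ we have $g_k(a+b)\ge g_k(a)+g_k(b)+\min\{b,k\}$.
\end{lemma}

\begin{proof}
The function $g_k$ is convex on $[0,k]$ and affine on $[k,\infty)$. At $k$ its slope increases from $\frac12\log k+\frac12\log e$ to $\frac12\log k+1$. So $g_k$ is convex, and $g_k(a+b)-g_k(a)\ge g_k(2b)-g_k(b)$. The difference $g_k(2b)-2g_k(b)$ equals $b$ for $b\le k/2$, and it equals $k$ for $b\ge k$. In between it equals $b\log(k/b)+2b-k$. This is at least $b$, because $\log y\ge y-1$ on $[1,2]$.
\end{proof}

The next lemma is a consequence of the classical edge-isoperimetric inequality \cite{Hart}, whose short proof we include.

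\begin{lemma}\label{lattice}
Let $X,Y\subset\Z^p$ be finite, with $X\ne\emptyset$. The number of pairs $(\alpha,i)\in X\times[p]$ with $\alpha+e_i\in Y$ is at most $|Y|+(|X|+|Y|)\log|X|$.
\end{lemma}

\begin{proof}
First, $c$ points span at most $\frac12c\log c$ edges of the lattice $\Z^p$. To see this, cut them by a hyperplane orthogonal to a coordinate axis into parts of sizes $a\ge b\ge1$. At most $b$ edges cross the cut, so the bound follows by induction from Lemma~\ref{glemma} with $k=c$.

Let $Y'$ be the set of points of $Y$ that arise from at least two pairs. Two distinct points of $X$ lead to at most one common point, so $|X\cup Y'|\le|X|+\binom{|X|}2\le|X|^2$. The pairs ending in $Y'$ give distinct edges inside $X\cup Y'$. Hence there are at most $(|X|+|Y|)\log|X|$ of them. At most $|Y|$ pairs end in $Y\setminus Y'$.
\end{proof}

\begin{lemma}\label{weighted}
Let $D_\alpha$ and $\tau(\alpha,i)$, for $\alpha\in\Z^p$ and $i\in[p]$, be finitely supported nonnegative numbers with
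\[
\sum_i\tau(\alpha,i)\le D_\alpha\qquad\text{and}\qquad\sum_\gamma\max_i\tau(\gamma-e_i,i)\le\kappa .
\]
Put $D=\sum_\alpha D_\alpha$ and $H=D\log D-\sum_\alpha D_\alpha\log D_\alpha$. Then for $0<\eta\le1$,
\[
\sum_{\alpha,i}\min\{\tau(\alpha,i),\eta D_\alpha\}\le\frac{2\kappa}\eta+2\eta H .
\]
\end{lemma}

\begin{proof}
List the $\alpha$ with $D_\alpha>0$ as $\alpha_1,\alpha_2,\dots$ in order of decreasing $D_\alpha$. Then $D/D_{\alpha_l}\ge l$, so $H\ge\sum_lD_{\alpha_l}\log l$. An index $l>2^{1/\eta}$ contributes at most $D_{\alpha_l}\le\eta D_{\alpha_l}\log l$ to the left side. For the other indices and $y>0$ put
\[
X_y=\{\alpha_l:l\le2^{1/\eta},\ \eta D_{\alpha_l}>y\},\qquad Y_y=\{\gamma:\max_i\tau(\gamma-e_i,i)>y\}.
\]
If the term indexed by $(\alpha_l,i)$, with $l\le2^{1/\eta}$, exceeds $y$, then $\alpha_l\in X_y$ and $\alpha_l+e_i\in Y_y$. By Lemma~\ref{lattice} and the inequality $a^a\le(a!)^2$, the number of such terms is at most $(1+1/\eta)|Y_y|+2\log(|X_y|!)$. Integrating over $y>0$ bounds their total by
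\[
\frac{2\kappa}\eta+2\eta\sum_{l\le2^{1/\eta}}D_{\alpha_l}\log l .
\]
Adding the two contributions proves the lemma.
\end{proof}

\end{document}
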